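# How Much Can Mask Matter? Mask Graphs of Complementary Views Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph theory of Masked Autoencoders (MAE) explains the choice of mask ratio by a trade-off: heavier masking loses label information but improves the connectivity of the graph of views. We determine how this connectivity can depend on the ratio ρ, for complementary views that carry their positions. It can be arbitrary, apart from the symmetry ρ ↔ 1−ρ. Given one weighted bipartite graph per ratio, consistent with this symmetry, we construct a single distribution on n patches whose graph at every mask is the prescribed one, up to extra singular values of size at most ε. The patches have polynomially many bits. Among ratios above 1/2, those at which factorizing the graph gives a good linear probe and those at which the optimal reconstruction retains the label can be chosen arbitrarily and independently.

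For ratios bounded away from 0 and 1, we also prove two sharp limits. First, 2 log₂(1/ε) ± O(1) bits per patch are necessary and sufficient for one more masked patch to split a graph of spectral gap 1−ε into components of equal weight. Second, if patches are independently blanked at a constant rate, then a mask-averaged squared singular value of fixed index needs Ω(√n) more masked patches to change by a constant, and this order is attained.

## 1 Introduction

MAE [3] learns representations by predicting the masked patches of an image from the visible ones. Its performance depends on the mask ratio, for which 75% is the usual choice. Zhang, Wang and Wang [1] explain this through a bipartite graph that links each visible view to its possible targets. Their Theorem 4.4 states a downstream bound with leading term O(L√α/λ_{k+1}). Here α is the error of recovering the label from a view, λ_{k+1} is a Laplacian eigenvalue, k is the feature dimension, and L is a Lipschitz constant. They argue that raising the ratio increases both α and λ_{k+1}, which creates a sweet spot. The journal extension [2] proves a trade-off of this kind in a toy model.

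One half of the argument is general, since the best label error cannot decrease when more patches are hidden. The other half is plausible. By submodularity of entropy, the average mutual information between the two views is concave and symmetric in the ratio, so it cannot increase as the ratio rises from 1/2. One could therefore hope to strengthen [1, 2] by proving that connectivity is approximately monotone on this range, or at least that it changes little when one patch is moved.

We show that no such statement holds for general data, and we measure how abruptly connectivity can change. Our contributions are as follows.

- We prove that mask graphs are universal. In particular, the smallest nontrivial Laplacian eigenvalues can equal any ordered, symmetric functions of the ratio with values in [0,1).
- We show that, above ratio 1/2, the sweet spots of graph factorization and of optimal reconstruction can be any two sets, even when every single patch almost determines the label.
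- For ratios bounded away from 0 and 1, we find the smallest patch size that allows an abrupt split into equal components, up to an additive constant. We also show that random occlusion limits the resolution to order √n patches.
- We give an explicit distribution in the ImageNet format whose graphs are disconnected at ratios 25% and 75% and have gap above 1−10⁻⁴⁵¹ at every other ratio.

## 2 Related work

**The Theory of Masked Pretraining.** The analyses in [1, 2] build on the augmentation graph of HaoChen et al. [4]. Kong et al. [5] relate the mask ratio to the variables recovered in a hierarchical latent model. Cai and Shi [6] study how the mask schedule affects recovery of the joint distribution. Saunshi et al. [7] show that contrastive guarantees can be vacuous when augmentations do not overlap. We ask which families of graphs a single distribution can produce across all ratios. The question is analogous to the design of arbitrary generalization curves in [8].

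**Common Information and Secret Sharing.** The second singular value of our graphs is the maximal correlation, and their components are the common information of Gács and Körner [9, 10]. Li and El Gamal [11] use maximal correlation as a secrecy criterion. Our constructions use Shamir's threshold sharing [12] and the inner-product extractor [13]. Storing a secret as an inner product comes from leakage-resilient storage [14], and combining threshold sharing with pairwise leakage-resilient sharing appears in [15]. Those works protect a designated secret. We must control all functions of both views, including functions of the shares, at all masks simultaneously.

## 3 Mask Graphs Are Universal

### 3.1 Problem Formulation

**Views.** An image is a random vector $x=(x_1,\dots,x_n)$ of patches with finite alphabets. A mask is specified by a nonempty proper set $S\subset[n]$ of visible positions. Throughout, $T=[n]\setminus S$, $t=|S|$ and $\rho=1-t/n$.

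**Graphs.** We identify a pair $(X,X')$ of finite random variables with the bipartite graph whose weights are $\Pr(X=a,X'=b)$. Its normalized adjacency matrix $\bar A$ represents the operator
$$K:L^2(X')\to L^2(X),\qquad Kg=\mathbb E[g(X')\mid X].$$
Write $1=\sigma_1\ge\sigma_2\ge\cdots$ for the singular values, padded with zeros, and put $\lambda_j=1-\sigma_j$. The values $\lambda_j<1$ are the eigenvalues below 1 of the normalized Laplacian. The multiplicity of $\sigma=1$ is the number of components.

The *mask graph at $S$* is $(x_S,x_T)$, with singular values $\sigma_j(S)$. The graph at $T$ is its transpose.

Views carry their positions, as the inputs of MAE do. The graph of all views at one ratio is therefore the disjoint union of the graphs at the individual masks. We work within one mask, since otherwise $\lambda_{k+1}=0$ for every $k<\binom nt$. Our weights are the joint law of the complementary views, as in the MAE loss, the published version of [1], and [2]. Equation (10) of the submitted version of [1] instead multiplies the two marginal masking laws. We make no claim about that variant.

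**Definition 3.1.** A pair $(X,X')$ is an *ε-copy* of a graph $H$ if there are functions $A=\phi(X)$ and $B=\phi'(X')$ with $(A,B)\sim H$ such that
$$K=K_H\oplus K',\qquad \|K'\|\le\varepsilon.$$
Here $K_H$ maps functions of $B$ to functions of $A$, and $K'$ acts between their orthogonal complements.

An ε-copy has the singular values and singular functions of $H$, together with additional singular values of size at most ε. An ε-copy of a single edge has $\lambda_2\ge1-\varepsilon$.

### 3.2 Symmetry Is the Only Constraint

**Theorem 3.2 (Universality).** *Let $H_1,\dots,H_{n-1}$ be bipartite graphs of total weight one, with at most $M$ vertices per side and $H_{n-t}=H_t^\top$. For every $\varepsilon\in(0,1)$, there is a distribution with $O(n^3\log(nM/\varepsilon))$ bits per patch whose graph at every mask $S$ is an ε-copy of $H_{|S|}$.*

The natural first attempt is to draw $(A,B)\sim H_t$ and share $A$ with threshold $t$ and $B$ with threshold $n-t$. This fails because the larger view also recovers the secret intended for the smaller one, so the two views agree on it over a whole interval of ratios. We instead store each share on a pair of patches, so that it contributes almost no correlation when the mask separates the pair. Requiring an anchor patch then makes each secret readable by at most one view. All proofs are in Appendix A.

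**Corollary 3.3 (Arbitrary spectra).** *Suppose $0\le\gamma_2(t)\le\dots\le\gamma_{k+1}(t)<1$ and $\gamma_j(t)=\gamma_j(n-t)$. Then some distribution satisfies*
$$\lambda_j(S)=\gamma_j(|S|)\qquad\text{for every mask }S\text{ and }2\le j\le k+1.$$

These equalities are exact. Knowing the eigenvalues at all ratios other than ρ and 1−ρ, provided they are below 1, excludes no ordered values in $[0,1)$ at ρ.

## 4 Generalization Theory and Its Limits

### 4.1 Any Set of Ratios Can Be the Sweet Spots

The analysis in [1] passes from reconstruction to the factorization objective $L_{mf}=\|\bar A-UV^\top\|_F^2$, where $U,V$ have $k$ columns. A minimizer defines the features $U_{a,\cdot}/\sqrt{\Pr(x_S=a)}$ of a visible view $a$. With unrestricted networks, the reconstruction loss itself is minimized exactly when the output is $\hat x_T=\mathbb E[x_T\mid x_S]$. We can control these two objectives separately.

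**Theorem 4.1.** *Let $k\ge2$ and $0<\varepsilon\le1/20$, and let $I_{mf},I_{rec}$ be any subsets of $\{t:1\le t<n/2\}$. There is a distribution with $O(n^3\log(nk/\varepsilon))$ pixels per patch, each equal to ±1, and a balanced binary label $y$ determined by the image, with the following properties. Every single patch predicts $y$ with error at most ε. Moreover, at every mask with $t<n/2$:*

1. *If $t\in I_{mf}$, then $\lambda_{k+1}\ge1-3\varepsilon$, and every minimizer of $L_{mf}$ has a linear probe with error at most $10\varepsilon$. Otherwise $\lambda_{k+1}=0$, and the features of every minimizer are independent of $y$.*
2. *If $t\in I_{rec}$, some function of $\hat x_T$ predicts $y$ with error at most ε. Otherwise $\hat x_T$ is independent of $y$.*

For example, factorization can succeed exactly when $t$ is even while reconstruction retains the label exactly when $t$ is odd. At even $t$, the quantity $\sqrt\alpha/\lambda_{k+1}$ is then $O(\sqrt\varepsilon)$. Yet the encoder $\hat x_T$, followed by the identity decoder, minimizes the MAE loss and has chance-level accuracy. At odd $t$ the graph bound is vacuous, yet the features of every MAE minimizer retain the label.

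The theorem concerns exact population minimizers evaluated on visible views. In part 2 the signal is inverse-polynomially small and the probe is nonlinear.

### 4.2 The Patch Size Needed for an Abrupt Change

Theorem 3.2 uses large patches. A different construction, based on a difference of squares, makes connectivity oscillate with far fewer bits.

**Theorem 4.2.** *Let $p$ be an odd prime, and let $\mathcal B\subseteq\mathbb Z_p$ be nonempty and invariant under $b\mapsto n-b$. Let $m\ge1$ and $1\le t_0\le n/2$ be integers, and put*
$$q=p^{|\mathcal B|},\qquad \ell=\min\{n,\lceil2n/t_0\rceil\}.$$
*There is a distribution with patches in $\mathbb F_q^{m+\ell}$ such that, at every mask with $t_0\le t\le n-t_0$, each view is uniformly distributed and the graph is a $q^{-m/2}$-copy of*

- *a matching of $p$ edges of equal weight, if $t\bmod p\in\mathcal B$;*
- *a single edge, otherwise.*

Fix δ and consider ratios in $[\delta,1-\delta]$. Taking $p=3$ and $\mathcal B=\{2n\bmod3\}$ makes the graph disconnected at every third value of $t$, with gap at least $1-\varepsilon$ at the others. This uses
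$$2\log_2(1/\varepsilon)+O(1/\delta)$$
bits per patch, independently of $n$. Taking $n<p\le2n$ isolates any single pair of ratios $\{\rho,1-\rho\}$, with additive term $O(\delta^{-1}\log n)$. The leading term cannot be improved.

**Theorem 4.3.** *Suppose each patch takes at most $Q$ values and the graph at $S$ consists of two or more components of equal weight. If $\sigma_2(S\cup\{i\})\le\varepsilon$ for two distinct positions $i\in T$, then*
$$\varepsilon\ge\frac1{1+\sqrt Q}.$$
*In particular, $\log_2Q\ge2\log_2(1/\varepsilon)-2$ when $\varepsilon\le1/2$.*

### 4.3 Occlusion Restores Continuity at Scale √n

The preceding examples count visible patches exactly, so it is natural to ask what survives noise. In the *η-occluded* version of a distribution, each patch is independently replaced by a special blank symbol with probability η before masking.

**Theorem 4.4.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following hold.*

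1. *For any η-occluded distribution, let $\Lambda_j(t)$ be the average of $\sigma_j(S)^2$ over $|S|=t$. For $1\le t\le n-2$,*
$$|\Lambda_j(t+1)-\Lambda_j(t)|\le\frac{C_\eta\, j}{\sqrt{\min\{t,n-t-1\}}}.$$
2. *Let $0<\kappa\le1/2$. Suppose $\tau:\{1,\dots,n-1\}\to[0,1-\eta]$ satisfies $\tau(t)=\tau(n-t)$ and $|\tau(t+1)-\tau(t)|\le\kappa/\sqrt n$. Some η-occluded distribution with $O(n^3\log(n/\kappa))$ bits per patch satisfies, at every mask,*
$$|\sigma_2(S)-\tau(|S|)|\le C_\eta\,\kappa\sqrt{\log(1/\kappa)}.$$

Taking κ to be a small constant shows that the order $n^{-1/2}$ in part 1 is sharp. Occlusion thus gives continuity but not monotonicity: the gap can still rise and fall by a constant Θ(√n) times.

## 5 An Example in the ImageNet Format

**Setup.** A 224×224 RGB image has $n=196$ patches of size 16×16, each holding 768 bytes. Apply Theorem 4.2 with
$$p=251,\quad\mathcal B=\{49,147\},\quad t_0=1,\quad\ell=196,\quad m=188.$$
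A patch consists of 384 elements of $\mathbb F_{251^2}$, which fill exactly 768 bytes.

**Results.** Since $251^{-188}<10^{-451}$, the following holds for every mask.

| Masked patches | Components | λ₂ |
|---|---|---|
| 147 (75%) or 49 (25%) | 251 | 0 |
| Any other number from 1 to 195 | 1 | above 1−10⁻⁴⁵¹ |

The pixels of any 195 patches are independent and uniform on $\{0,\dots,250\}$. Each term of the MAE loss involves only the visible patches and one target patch. Hence, whenever at least two patches are masked, every encoder–decoder has the same loss here as on white noise. Distances between visible views of independent images also cannot detect the exceptional ratio.

## 6 Conclusion

For complementary views with positions, connectivity can depend on the mask ratio in any symmetric way. A general version of the trade-off in [1, 2] therefore needs further assumptions on the data, and label recoverability, small patches and random occlusion are each insufficient on their own. Our distributions are constructed, and they leave open whether natural images satisfy such a trade-off. The smallest patch size needed for full universality is also open.

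## Appendix A: Proofs

### A.1 Tools

We allow complex-valued functions, which does not change singular values. We use three facts about copies.

- **(P1)** An ε-copy of an ε-copy of $H$ is an ε-copy of $H$, since the norm of a direct sum is the maximum of the norms.
- **(P2)** Placing independent pairs side by side tensors their operators. Independent ε-copies therefore form an ε-copy of the product graph.
- **(P3)** If $A=\phi(X)$, $B=\phi'(X')$, and $X-A-B-X'$ is a Markov chain, then $Kg=\mathbb E[\mathbb E[g\mid B]\mid A]$. Thus $(X,X')$ is a 0-copy of $(A,B)$.

Let $\mathbb F$ be a field of order $q$ with a nontrivial additive character ψ.

**Lemma A.1.** *Let $(Z,Z',F)$ be finite random variables with $F\in\mathbb F^r$. Let $Y$ be independent of them and uniform on $\mathbb F^r$, and put $Y'=F-Y$. The operator of $((Z,Y),(Z',Y'))$ is the orthogonal direct sum over $c\in\mathbb F^r$ of*
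$$K_cg=\mathbb E[\psi(c\cdot F)g(Z')\mid Z].$$

*Proof.* The variable $Y'$ is uniform and independent of $Z'$. The two function spaces therefore split orthogonally according to the characters of $Y'$ and of $Y$. Finally,
$$\mathbb E[g(Z')\psi(c\cdot Y')\mid Z,Y]=\psi(-c\cdot Y)\,K_cg.\qquad∎$$

**Lemma A.2** (standard; see [13]). *If $u,u'$ are uniform vectors over $\mathbb F$ and β is a bilinear form of rank $r$, then $g\mapsto\mathbb E_{u'}[\psi(\beta(u,u'))g(u')]$ has norm $q^{-r/2}$.*

*Proof.* Change bases so that $\beta=\sum_{i\le r}u_iu_i'$. The operator is then $q^{-r/2}$ times the unitary Fourier transform on $\mathbb F^r$, tensored with an averaging operator. ∎

**Pair encoding.** Let $(z_e)$ be a finite family of $\mathbb F$-valued variables with any joint law, each *attached* to one or two patches. A variable attached to one patch is stored there directly. For a variable attached to two patches, draw fresh uniform $u_e,u_e',b_e\in\mathbb F$, and let the two patches store
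$$(u_e,\ b_e)\qquad\text{and}\qquad(u_e',\ z_e+u_eu_e'-b_e).$$
This law is symmetric in the two patches. For $R\subseteq[n]$, let $z[R]$ list the variables all of whose patches lie in $R$. We say that $R$ *sees* these variables. The view $x_R$ is equivalent to $z[R]$ together with independent uniform randomness.

**Lemma A.3.** *For disjoint $R,R'$, the pair $(x_R,x_{R'})$ is a $q^{-1/2}$-copy of $(z[R],z[R'])$, through the decoding maps.*

*Proof.* A pair inside $R$ or inside $R'$ reveals $z_e$ and three fresh uniform elements. A pair with exactly one patch in $R\cup R'$ reveals two fresh uniform elements. Discard these fresh elements by (P3).

Let $C$ index the pairs joining $R$ to $R'$, oriented so that $R$ holds $(u_e,b_e)$. Apply Lemma A.1 with
$$Z=(z[R],u_C),\quad Z'=(z[R'],u_C'),\quad Y=b_C,\quad F=(z_e+u_eu_e')_{e\in C}.$$
By independence, $K_c=N_c\otimes W_c$, where
$$N_cg=\mathbb E[\psi(c\cdot z_C)g(z[R'])\mid z[R]]$$
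has norm at most 1, and $W_c$ has kernel $\psi(\sum_ec_eu_eu_e')$. For $c\ne0$, Lemma A.2 gives $\|W_c\|\le q^{-1/2}$. For $c=0$, the operator $W_0$ averages and $N_0$ is the operator of $(z[R],z[R'])$. ∎

**Locks.** Suppose $q>n$ and fix distinct nonzero $\xi_1,\dots,\xi_n\in\mathbb F$. An *$a$-sharing* of $A\in\mathbb F$ is $(P(\xi_i))_{i\le n}$, where $P$ is a uniform polynomial of degree less than $a$ with $P(0)=A$. By interpolation, any $a$ shares determine $A$, while fewer are uniform and independent of $A$ [12].

To *lock $A$ at anchor $j$ with threshold $a$*, draw a fresh $a$-sharing and attach share $i$ to $\{j,i\}$. A set $R$ sees $|R|$ shares if $j\in R$, and none otherwise.

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

Let $q$ be the least power of two exceeding $\max\{n,M,\varepsilon^{-2}\}$, and name the vertices of each $H_s$ by field elements. For every $2\le j\le n$ and $1\le s<n$, create an independent gadget $(j,s)$ as follows.

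1. Draw $(A,B)\sim H_s$.
2. For $2\le i<j$, draw a uniform pad $r_i$ and attach it to $\{1,i\}$.
3. Lock $A+\sum_{2\le i<j}r_i$ at anchor 1 with threshold $s$.
4. Lock $B$ at anchor $j$ with threshold $n-s$.

The image is the pair encoding of these $O(n^3)$ variables, which gives the stated size.

Since $H_{n-t}=H_t^\top$, it suffices to consider masks with $1\in S$. By Lemma A.3, (P1) and (P2), we may examine what $S$ and $T$ see in each gadget separately.

If $j\in S$, then $T$ sees nothing. If $j\in T$, then $S$ sees only variables from steps 2 and 3, and $T$ sees only variables from step 4. In this case:

- $S$ recovers $A$ if it contains $2,\dots,j-1$ and $t\ge s$. Otherwise what it sees is independent of $A$, $B$ and the lock of $B$.
- $T$ recovers $B$ if $n-t\ge n-s$. Otherwise what it sees is independent of $A$, $B$, the pads and the other lock.

The two sides are therefore independent in every gadget except $(j,s)=(\min T,t)$. In that gadget they recover $A$ and $B$, and the randomness of the two encodings is independent. By (P3), it is a 0-copy of $H_t$, and every other gadget is a 0-copy of a single edge. This proves the theorem.

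For the corollary, fix $t$ and put $\tau_1=1$, $\tau_j=1-\gamma_j(t)$ for $2\le j\le k+1$, and $\tau_{k+2}=0$. On the uniform space $[k+1]$, let $\Pi_l$ be conditional expectation given $\min\{a,l\}$, where $a$ is the sample point. These are nested orthogonal projections of ranks $l=1,\dots,k+1$. Hence
$$\sum_{l=1}^{k+1}(\tau_l-\tau_{l+1})\Pi_l$$
is a symmetric stochastic matrix with eigenvalues $\tau_1,\dots,\tau_{k+1}$. Divide it by $k+1$ to obtain $H_t$, and apply the theorem with $\varepsilon<\min_t(1-\gamma_{k+1}(t))$. ∎

### A.3 Proof of Theorem 4.1

**Construction.** Each patch has two parts, which come from independent distributions. The *nuisance part* comes from Theorem 3.2. We take $H_t$ to be a single edge if $t$ or $n-t$ lies in $I_{mf}$, and a uniform matching of $k+1$ edges otherwise.

For the *label part*, let $q$ be the least power of two exceeding $\max\{n,\varepsilon^{-2}\}$, and put $\theta=\varepsilon/(qn^3)$. Draw $y$ uniformly from $\{0,1\}\subset\mathbb F$. A *noisy label* is $y$ flipped independently with probability ε. Pair-encode the following variables.

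1. Attach a noisy label to each patch.
2. Attach to $\{1,2\},\dots,\{1,n\}$ field elements that are uniform subject to having sum $y$.
3. For every $s\in I_{rec}$ and $j\in[n]$, create a gadget with an $(n-s)$-sharing $w=(w_1,\dots,w_n)$ of a fresh noisy label. Lock each $w_i$ separately at anchor $j$ with threshold $s$. Also attach to patch $i$ a *hint*, independently equal to $w_i$ with probability θ and uniform otherwise.

Write the bits of the hints directly as ±1 pixels. Write every other stored bit $\beta\in\{\pm1\}$, in either part, as two pixels $(\zeta,\zeta\beta)$ with a fresh uniform sign ζ. By (P3), this recoding gives a 0-copy.

Each patch stores $O(n^3)$ field elements. Item 1 gives the single-patch predictor. Item 2 makes $y$ a function of the image, while a proper subset of patches sees only uniform elements from that item.

**Spectrum of the label part.** By Lemma A.3, the label part is an ε-copy of $(z[S],z[T])$. Temporarily replace all hints by independent uniform elements, and let $\bar A_0$ be the normalized matrix of the resulting pair. Item 2, and the locks of each gadget, are seen by at most one side. The sides are therefore independent given $y$, so $\bar A_0$ has rank at most 2. Their conditional supports do not depend on $y$, so all its entries are positive.

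There are at most $n^3$ hints. Restoring them multiplies each joint probability by a factor in
$$[(1-\theta)^{n^3},(1+q\theta)^{n^3}]\subseteq[e^{-\varepsilon},e^\varepsilon].$$
The same holds for the marginals. The true normalized matrix $\bar A_1$ of $(z[S],z[T])$ is thus positive and satisfies $|\bar A_1-\bar A_0|\le3\varepsilon\bar A_0$ entrywise. Since $\|\bar A_0\|=1$, we get $\|\bar A_1-\bar A_0\|\le3\varepsilon$. Hence the label part is connected and has $\sigma_3\le3\varepsilon$.

**Part 1.** By the Eckart–Young theorem, $UV^\top$ is a truncated singular value decomposition at every minimizer.

If $t\notin I_{mf}$, then by (P2) the left singular space for $\sigma=1$ has dimension $k+1$ and consists of functions of the nuisance matching. All $k$ features lie in this space, so they are independent of $y$.

If $t\in I_{mf}$, the whole graph has $\sigma_3\le3\varepsilon$, which gives the bound on $\lambda_{k+1}$. Let $f,f'\in\{\pm1\}$ encode the noisy labels from item 1 in a visible and a masked patch. They have mean zero and $\mathbb E ff'=(1-2\varepsilon)^2\ge1-4\varepsilon$. Thus $\sigma_2>\sigma_3$, and the span of the features contains the top two left singular functions. Let Π project onto the span of these two functions, and put $d=\|f-\Pi f\|^2$. Then
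$$(1-4\varepsilon)^2\le\|K^*f\|^2\le1-d+9\varepsilon^2d,$$
so $d\le8\varepsilon/(1-9\varepsilon^2)\le9\varepsilon$. The linear probe $\operatorname{sign}(\Pi f)$ disagrees with $f$ with probability at most $d$. Its label error is therefore at most $10\varepsilon$.

**Part 2.** Every masked pixel outside the hints has conditional mean zero. The hint in patch $i\in T$ is reconstructed as $\theta\,\mathbb E[\operatorname{bits}(w_i)\mid x_S]$, with bits written as ±1.

Call a gadget *open* if $j\in S$ and $s\le t$. In an open gadget $x_S$ determines $w$, so the reconstructed hints are $\theta\operatorname{bits}(w_T)$. If $t\in I_{rec}$, some open gadget has $s=t$. Its $n-t$ shares $w_T$ determine a noisy label, as required.

Suppose $t\notin I_{rec}$. Every open gadget has $s<t$, so $|T|<n-s$ and $w_T$ is uniform given $y$. These vectors are independent across gadgets given $y$.

In a gadget that is not open, the visible lock shares are independent of $w$. Since $s$ and $t$ are distinct integers below $n/2$, we have $t+1<n-s$. Therefore $w_{S\cup\{i\}}$ is uniform given $y$, and $w_i$ is uniform given $(y,x_S)$. The reconstructed hint is zero. It follows that the law of $\hat x_T$ given $y$ does not depend on $y$. ∎

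### A.4 Proof of Theorem 4.2

**Construction.** Choose matrices $G_1,\dots,G_n\in\mathbb F^{n\times\ell}$ such that any $t_0$ of them together have rank $n$. If $\ell=n$, use identity matrices. Otherwise random matrices work: the probability that some $t_0$ of them have a common nonzero left null vector is at most $2^nq^nq^{-\ell t_0}\le(2/q)^n<1$.

Identify the additive group of $\mathbb F$ with $\mathbb F_p^{\mathcal B}$. Draw independent uniform $\zeta_b\in\mathbb F_p$ for $b\in\mathcal B$, and define $w\in\mathbb F^n$ by
$$(w_1)_b=(1+n-2b)\zeta_b,\qquad(w_i)_b=\zeta_b\quad(i\ge2).$$
Independently draw uniform $u_1,\dots,u_n\in\mathbb F^m$. Write $\bar u_R=\sum_{i\in R}u_i$, and set
$$F_i=w_i+\langle u_i,\bar u_{[n]}\rangle,$$
using the standard symmetric bilinear form. Finally, draw $v_1,\dots,v_n\in\mathbb F^\ell$ uniformly subject to $\sum_iG_iv_i=F$. Patch $i$ is $(u_i,v_i)$.

**Splitting the operator.** Fix a mask in the stated range. By the symmetry of $\mathcal B$, assume $1\in S$. Put $Y=\sum_{i\in S}G_iv_i$ and $Y'=\sum_{i\in T}G_iv_i$. Both maps are onto. Hence $Y$ is uniform and independent of $(u,w)$, and $Y'=F-Y$. Given $(u,w,Y)$, the vectors $v_S,v_T$ are independent and uniform on their fibres. So each view is uniform, and by (P3) the graph is a 0-copy of $((u_S,Y),(u_T,Y'))$.

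Apply Lemma A.1. Up to factors of modulus one that depend only on $u_S$ or only on $u_T$, the kernel of $K_c$ is
$$\mathbb E[\psi(c\cdot w)]\;\psi\Big(\sum_{i\in S,\,j\in T}(c_i+c_j)\langle u_i,u_j\rangle\Big).$$
If some $c_i+c_j$ in this sum is nonzero, the bilinear form has rank at least $m$. Lemma A.2 then gives $\|K_c\|\le q^{-m/2}$.

**The remaining blocks.** Otherwise $c=a\chi$ for some $a\in\mathbb F$, where χ equals 1 on $S$ and −1 on $T$. Such a block has rank at most one and norm $|\mathbb E\psi(aD)|$, where $D=\chi\cdot w$. In coordinates,
$$D_b=(2t-n)\zeta_b+(n-2b)\zeta_b=2(t-b)\zeta_b.$$
If $t\bmod p\notin\mathcal B$, then $D$ is uniform on $\mathbb F$, and only $a=0$ gives a nonzero block. The graph is a $q^{-m/2}$-copy of a single edge.

If $t\equiv b\in\mathcal B$, then $D$ is uniform on a subgroup of index $p$. Exactly $p$ of these blocks have norm 1, and the others vanish. Moreover,
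$$\chi\cdot F=D+\langle\bar u_S-\bar u_T,\bar u_S+\bar u_T\rangle=D+\langle\bar u_S,\bar u_S\rangle-\langle\bar u_T,\bar u_T\rangle.$$
Since $D_b=0$, this gives
$$\big(\chi\cdot Y-\langle\bar u_S,\bar u_S\rangle\big)_b=\big(-\chi\cdot Y'-\langle\bar u_T,\bar u_T\rangle\big)_b.$$
Both views determine this uniform element of $\mathbb F_p$. Its functions account for all $p$ unit singular values, so the graph is a $q^{-m/2}$-copy of the matching. ∎

### A.5 Proof of Theorem 4.3

If there are $r$ components, assign them the distinct $r$-th roots of unity. This gives $f(x_S)=g(x_T)$ with $|f|=1$ and $\mathbb Ef=0$. Extend $g$ by 1 outside the support of $x_T$.

Let $i,i'$ be the two given positions and put $R=T\setminus\{i\}$. For each patch value $a$, the bound on $\sigma_2(S\cup\{i\})$ gives
$$\big|\mathbb E[f\,\mathbf 1_{x_i=a}\,\overline{g(a,x_R)}]\big|\le\big|\mathbb E[f\,\mathbf 1_{x_i=a}]\big|+\varepsilon\sqrt{\Pr(x_i=a)}.$$
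The expectations on the left sum to $\mathbb Ef\bar g=1$. By Cauchy–Schwarz,
$$1\le\|\mathbb E[f\mid x_i]\|_2+\varepsilon\sqrt Q.$$
At the mask $S\cup\{i'\}$, the function $f$ depends on visible patches and $x_i$ is masked. So $\|\mathbb E[f\mid x_i]\|_2\le\varepsilon$, and the claim follows. ∎

### A.6 Proof of Theorem 4.4

Write $x$ for the clean image and $\tilde x$ for its occluded version.

**Part 1.** Put $\Phi_j=\Lambda_1+\dots+\Lambda_j$ and $\Phi_0=0$. By Ky Fan's maximum principle, $\sum_{l\le j}\sigma_l(S)^2$ is the maximum of $\sum_l\|\mathbb E[f_l\mid\tilde x_T]\|^2$ over orthonormal families of at most $j$ functions of $\tilde x_S$. Fix $S$ and a maximizing family. For $R\subseteq T$, define
$$e(R)=\sum_l\|\mathbb E[f_l\mid x_R]\|^2\in[0,j].$$
The maximum equals $\mathbb E\,e(R)$, where $R$ is the set of unblanked positions of $T$.

Choose $i\in T$ uniformly. The same family is admissible at $S\cup\{i\}$. The average maximum there is thus at least $\mathbb E\,e(R')$, where $R'$ is the set of unblanked positions of $T\setminus\{i\}$.

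Given their sizes, both $R$ and $R'$ are uniform subsets of $T$. With $N=n-t-1$, their sizes have laws $\mathrm{Bin}(N+1,1-\eta)$ and $\mathrm{Bin}(N,1-\eta)$. The total variation distance between these laws is at most that between $\mathrm{Bin}(N,1-\eta)$ and its shift by one. By unimodality, the latter equals the largest atom, which is $O_\eta(N^{-1/2})$. Averaging over $S$ gives
$$\Phi_j(t+1)\ge\Phi_j(t)-O_\eta\big(j/\sqrt{n-t-1}\big).$$
Since $\Phi_j(t)=\Phi_j(n-t)$, also $\Phi_j(t)\ge\Phi_j(t+1)-O_\eta(j/\sqrt t)$. Now use $\Lambda_j=\Phi_j-\Phi_{j-1}$.

**Part 2.** Let $q$ be the least power of two exceeding $\max\{n,\kappa^{-2}\}$, and put
$$h=\sqrt{n\ln(1/\kappa)},\qquad a_s=\max\{1,\lceil(1-\eta)s-h\rceil\}.$$
For each $2\le j\le n$ and $1\le s<n$, create an independent gadget with uniform signs $A,B$ satisfying $\mathbb EAB=\tau(s)/(1-\eta)$. Represent the two signs by two distinct field elements. Lock $A$ at anchor 1 with threshold $a_s$, and lock $B$ at anchor $j$ with threshold $a_{n-s}$. Pair-encode all shares.

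By symmetry assume $1\in S$. Let $R\subseteq S$ and $R'\subseteq T$ now denote the unblanked sets of the two views; they are independent. Gadgets with $j\in S$ are unseen by $R'$ and can be discarded. Among the rest, let $O(R)$ be those in which $R$ recovers $A$, and $O'(R')$ those in which $R'$ recovers $B$.

Given $(R,R')$, Lemma A.3 and (P3) show that $(x_R,x_{R'})$ is a κ-copy of $(A_{O(R)},B_{O'(R')})$. Each decoding map depends only on its own side. For test functions $f=(f_R)$ and $g=(g_{R'})$, the remainder operators together contribute at most
$$\kappa\;\mathbb E_R\|f_R\|\;\mathbb E_{R'}\|g_{R'}\|\le\kappa\|f\|\|g\|.$$
Hence $\sigma_2(S)$ is within κ of the second singular value $\sigma^*$ of the pair
$$\big((R,A_{O(R)}),\ (R',B_{O'(R')})\big).$$

Expand the functions on each side in products of signs, indexed by sets $J$ of gadgets. Different sets $J$ are uncorrelated. Because $R$ and $R'$ are independent, the block of $J$ has rank at most one and norm
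$$\sqrt{\Pr(J\subseteq O(R))\Pr(J\subseteq O'(R'))}\prod_{(j,s)\in J}\frac{\tau(s)}{1-\eta}.$$
Among nonempty $J$, the maximum is attained at a singleton. Each anchor survives with probability $1-\eta$, so
$$\sigma^*=\max_s\ \tau(s)\sqrt{\pi(t,s)\,\pi(n-t,n-s)},\qquad\pi(t,s)=\Pr\big(1+\mathrm{Bin}(t-1,1-\eta)\ge a_s\big).$$

The variable in the last probability has mean $(1-\eta)t+\eta$. Put $\Delta=(2h+1)/(1-\eta)$. Hoeffding's inequality gives $\pi(t,t)\ge1-\kappa^2$, and $\pi(t,s)\le\kappa^2$ whenever $s\ge t+\Delta$. Thus the term $s=t$ is at least $\tau(t)-\kappa^2$, and every term with $|s-t|\ge\Delta$ is at most κ. Every remaining term is at most $\tau(t)+\kappa\Delta/\sqrt n$. Therefore
$$|\sigma_2(S)-\tau(t)|\le2\kappa+\kappa\Delta/\sqrt n\le C_\eta\,\kappa\sqrt{\log(1/\kappa)}.\qquad∎$$
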